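# A Short Correctness Proof for Dichotomic Search in Multi-Objective Mixed Integer Linear Programmes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Przybylski, Klamroth and Lacour gave two dichotomic algorithms that find all nondominated extreme points of a multi-objective mixed integer linear programme. For a fixed number of objectives, both run in incremental polynomial time when lexicographic weighted sum problems are polynomially solvable. We give a short, self-contained proof of these results. Add the nonnegative orthant to the final convex hull. Each facet of the resulting polyhedron either has a positive normal, and has been tested by the main loop, or has a normal with a zero component, and is settled by the initialization. This treats both algorithms at once, without weight set decomposition or geometric duality.

## 1 Introduction

The nondominated extreme points of a multi-objective programme determine the optimal values of all its weighted sum scalarizations. With two objectives, they are found by the dichotomic scheme of Cohon (1978) and Aneja and Nair (1979). Przybylski, Klamroth and Lacour (2019), abbreviated PKL below, extended the scheme to any number of objectives. Their algorithms are simple, but their correctness proof requires a long study of weight sets. We replace that study by one case distinction.

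We consider a programme with rational data and $p\ge 2$ objectives,
$$\min\{Cx : x\in X\},\qquad X=\{x\in\mathbb Z^{n_1}\times\mathbb R^{n_2}: Ax=b,\ x\geqq 0\},$$
and write $Y=CX\subseteq\mathbb R^p$. The relations $\geqq$ and $>$ between vectors are componentwise. Like PKL, we assume that the ideal point exists and is strictly positive, so that $y>0$ for all $y\in Y$.

**Definition 1.** A *weight* is a nonzero vector $\lambda\geqq0$. It is *positive* if $\lambda>0$, and a *boundary weight* otherwise. A point of $Y$ is *supported* if it minimizes $\lambda^Ty$ over $Y$ for some positive weight; such a point is nondominated. The supported points form the set $Y_{SN}$. Those that are vertices of $\operatorname{conv}Y$ are the *nondominated extreme points*, and form the set $Y_{SN1}$.

For $Z\subseteq\mathbb R^p$, let
$$Z^+=\operatorname{conv}Z+\mathbb R^p_{\geqq},\qquad h_Z(\lambda)=\min\{\lambda^Ty:y\in Z\}.$$
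We rely on two textbook facts.

* **(P1)** A polyhedron has finitely many faces, and each vertex is the unique minimizer of a linear function. A full-dimensional polyhedron is the intersection of the halfspaces defined by its facets (Schrijver, 1986, Chapter 8).
* **(P2)** There are finite sets $X_0\subseteq X$ and $R$ with $\operatorname{conv}X=\operatorname{conv}X_0+\operatorname{cone}R$, where each point of $X_0$ has encoding length polynomial in that of the instance (Meyer, 1974; Conforti et al., 2014, Section 4.8).

Since $Y$ is bounded below, (P2) shows that $Y^+=(CX_0)^+$ is a polyhedron. A vertex of a polyhedron $Z^+$ lies in $Z$, and any linear function that it uniquely minimizes has positive coefficients. Moreover, a positive weight has the same minimizers over $Z^+$ and over $\operatorname{conv}Z$. This gives the familiar relations (see also Bachtler, 2026)
$$Y_{SN1}=\operatorname{vert}Y^+,\qquad Y^+=(Y_{SN1})^+,\qquad Y_{SN}\subseteq\operatorname{conv}Y_{SN1}.\tag{1}$$
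In particular, the points of $Y_{SN1}$ have polynomial encoding length.

The result of PKL is that their algorithms `Bd_Dichotomy` and `Dummy_Dichotomy` generate only supported points, find all of $Y_{SN1}$, and admit implementations in incremental polynomial time under the assumptions of Section 4.3. We prove this in Propositions 2–4. The proof includes finite termination in the mixed integer case, and allows convex hulls that are not full-dimensional.

Section 2 recalls the difficulty caused by a third objective, and Section 3 reviews earlier arguments. The new proof is given in Section 4.

## 2 The dichotomic scheme and the difficulty beyond two objectives

With two objectives, the segment between two consecutive known supported points has a positive normal. Minimizing in this direction either confirms the segment or produces a new supported point. With three objectives, the convex hull of the known points may have no facet with a positive normal, even though points are still missing.

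**Example 1.** In the assignment instance of PKL (Example 1), minimizing the objectives separately gives $T=\{y^1,y^2,y^3\}$ with
$$y^1=(11,11,14),\qquad y^2=(15,9,17),\qquad y^3=(19,14,10).$$
The triangle $\operatorname{conv}T$ has normals $\pm(-1,40,28)$. A search restricted to positive normals therefore stops, and misses the supported point $y^4=(13,16,11)$.

The reason is visible in $T^+$. This polyhedron has the facet inequality $y_1+2y_3\ge39$, which $y^4$ violates. Its normal $(1,0,2)$ is a boundary weight.

Proposition 1 will show that boundary weights are the only possible cause of failure.

## 3 Earlier arguments for the multi-objective case

### 3.1 The proof by Przybylski, Klamroth and Lacour (2019)

PKL start from the weight set decomposition of Przybylski et al. (2010), extend it to vectors with negative components, and relate the vertices of its cells to facets of the convex hull (their Propositions 3–6). They then analyse the two initializations separately and show that the decomposition is complete at termination (their Lemma 1 and Propositions 7–11). The running time is obtained by comparison with the dual Benson method of Bökler and Mutzel (2015), which rests on geometric duality.

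In that comparison, PKL observe that their initialization by subproblems amounts to treating boundary weights first, and that the dummy point algorithm can be viewed as an instance of the other one. We make these two observations the basis of the correctness proof. The use of a lexicographic solver to obtain only extreme points is due to Bökler and Mutzel (2015).

### 3.2 The method by Csirmaz (2021)

The closest argument is the one for inner approximation: once all facet inequalities of the approximation are valid for the target, the approximation is exact. This idea underlies the projection method of Lassez and Lassez (1992). Csirmaz (2021, Theorems 7 and 8 of the arXiv version) applies it to $Y^+$, representing directions by points at infinity, and proves termination by counting faces. We borrow both the validity argument and the counting idea.

Nemesch et al. (2025) note that the method of PKL fits this general scheme. Csirmaz's theorems, however, concern a loop that maintains $T^+$ and also tests its facets with boundary normals. The main loop of PKL maintains an ordinary convex hull and tests positive normals only. Our contribution is a direct argument that this suffices.

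### 3.3 The methods with dummy points

The dummy points used by PKL come from Özpeynirci and Köksalan (2010). Rennen et al. (2011) use other dummy points to make facet normals nonnegative. For three objectives and a further choice of dummy points, Shaji et al. (2026, Lemma 2 and Proposition 1) obtain positive normals and find the extreme points that have an optimal weight sufficiently far from the boundary. Lemma 1 below gives a direct calculation for the points used by PKL, in every dimension.

## 4 A new proof

### 4.1 Analysis of the main loop

**Definition 2.** Let $T\subset\mathbb R^p$ be finite and nonempty.

1. A *positive facet* of $\operatorname{conv}T$ is a $(p-1)$-dimensional set consisting of all minimizers over $\operatorname{conv}T$ of some positive weight. This weight, unique up to scaling, is its *normal*.
2. The set $T$ *covers* a weight $\lambda$ if $h_T(\lambda)\le h_Y(\lambda)$.

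As in PKL, a convex hull of dimension $p-1$ may thus be its own facet. A covered weight remains covered when $T$ grows.

Both algorithms of PKL will be seen to execute the following loop. The order of exploration and the choice among optimal points are arbitrary.

> **Algorithm 1: `Loop`$(T_0)$**
>
> 1. Set $T:=T_0$.
> 2. While $\operatorname{conv}T$ has a positive facet with an unexplored normal $\lambda$:
>    * find a point $y\in Y$ minimizing $\lambda^Ty$;
>    * if $\lambda^Ty<h_T(\lambda)$, add $y$ to $T$;
>    * mark $\lambda$ and its positive multiples as explored.
> 3. Return $T$.

By construction, $T$ covers every explored weight.

**Proposition 1.** *Let $T_0\subset\mathbb R^p$ be a finite nonempty set covering all boundary weights. Then `Loop`$(T_0)$ adds only supported points and terminates with $T^+=(Y\cup T_0)^+$. In particular, $T$ contains every vertex of $(Y\cup T_0)^+$.*

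*Proof.* Each added point minimizes a positive weight $\lambda$, so it is supported. The face of $Y^+$ minimizing $\lambda$ is disjoint from $T$ before the addition and meets $T$ ever after. There are therefore at most as many additions as faces of $Y^+$. While $T$ is unchanged, only finitely many normals can be explored. Hence the loop terminates.

Let $T$ be the final set, and let $F$ be a facet of the full-dimensional polyhedron $T^+$. Its inner normal $\lambda$ is a weight, because $\lambda^Ty$ is bounded below on $T^+$. The inequality defining $F$ is thus $\lambda^Ty\ge h_T(\lambda)$.

* If $\lambda$ has a zero component, then $T$ covers $\lambda$ by hypothesis.
* If $\lambda>0$, then $F\subseteq\operatorname{conv}T$, so $F$ is a positive facet of $\operatorname{conv}T$. Its normal has been explored, and again $T$ covers $\lambda$.

In both cases the inequality holds on $Y$. By (P1), $Y\subseteq T^+$. Since $T_0\subseteq T\subseteq Y\cup T_0$, it follows that $T^+=(Y\cup T_0)^+$. ∎

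### 4.2 Algorithms

It remains to check that both initializations cover the boundary weights.

**Initialization by subproblems.** Let $\pi_k$ delete the $k$th coordinate. By (1), the nondominated extreme points of the subproblem without objective $k$ are the vertices of $(\pi_kY)^+=\pi_k(Y^+)$. The preimage in $Y^+$ of such a vertex is a face, namely a half-line in direction $e_k$. Its endpoint is a vertex of $Y^+$ and is the only nondominated point on the half-line. Let $S_{\rm init}\subseteq Y_{SN1}$ be the set of these endpoints, for $k=1,\dots,p$.

`Bd_Dichotomy` (PKL, Algorithm 3) is `Loop` started from $S_{\rm init}$. We allow any finite starting set with $S_{\rm init}\subseteq T_0\subseteq Y_{SN}$.

**Proposition 2** (PKL, Proposition 11). *`Bd_Dichotomy` terminates with $Y_{SN1}\subseteq T\subseteq Y_{SN}$.*

*Proof.* If a weight has $\lambda_k=0$, then $h_Y(\lambda)$ is a weighted sum optimum of the $k$th subproblem. It is attained at a vertex of $(\pi_kY)^+$, and hence by a point of $S_{\rm init}$. Thus $T_0$ covers all boundary weights. Apply Proposition 1 and (1). ∎

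The same proof gives $Y_{SN1}\subseteq T$ when the vertices of the subproblems are lifted to arbitrary, possibly dominated, points of $Y$. This is the variant that PKL describe after their Proposition 11.

**Initialization by dummy points.** Let $Y_M=\{Me_1,\dots,Me_p\}$. As in PKL, the constant $M>0$ is taken large enough that the nondominated extreme points survive the addition of $Y_M$:
$$Y_{SN1}\subseteq\operatorname{vert}(Y\cup Y_M)^+.\tag{2}$$
A suitable value is given in Section 4.3.

`Dummy_Dichotomy` (PKL, Algorithm 2) maintains a set $S$, initially a single supported point. It performs the steps of `Loop` on $T=S\cup Y_M$, but selects the facets to explore by excluding only $F_M=\operatorname{conv}Y_M$. The next lemma shows that the two selection rules agree.

**Lemma 1** (PKL, Proposition 7). *If $S\subseteq Y_{SN}$ is finite and nonempty, the positive facets of $\operatorname{conv}(S\cup Y_M)$ are exactly its facets other than $F_M$.*

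*Proof.* Write $|y|=\sum_k y_k$. Suppose that $|v|\ge M$ for some $v\in Y_{SN1}$. Then $v\geqq Mv/|v|\in F_M$, so $v\in(Y_M)^+$. By (2), $v$ is a vertex of this smaller polyhedron and hence a dummy point, contrary to $v>0$. By (1), we therefore have $|s|<M$ for every supported point $s$.

Consequently, the hull is full-dimensional, and $F_M$ is a facet with inner normal $-(1,\dots,1)$. Any other facet contains some $s\in S$. Let $\lambda$ be its inner normal and $\lambda_j$ the smallest component of $\lambda$. Then
$$M\lambda_j=\lambda^T(Me_j)\ \ge\ \lambda^Ts\ \ge\ |s|\,\lambda_j .$$
Since $|s|<M$, we get $\lambda_j\ge0$. As $\lambda\ne0$ and $s>0$, this implies $\lambda^Ts>0$, and the first inequality gives $\lambda_j>0$. ∎

**Proposition 3** (PKL, Proposition 8). *`Dummy_Dichotomy` terminates with $Y_{SN1}\subseteq S\subseteq Y_{SN}$.*

*Proof.* By Lemma 1 and induction on the iterations, the algorithm is `Loop` started from $Y_M$ and one supported point. If a weight has $\lambda_k=0$, then $\lambda^T(Me_k)=0\le h_Y(\lambda)$. Thus all boundary weights are covered. By Proposition 1 and (2), the algorithm terminates with $S\subseteq Y_{SN}$ and $Y_{SN1}\subseteq S\cup Y_M$. No dummy point lies in $Y$, so $Y_{SN1}\subseteq S$. ∎

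### 4.3 Complexity of the algorithms

We make the assumptions of PKL on the problem.

* The number $p$ of objectives is fixed.
* For each rational weight $\lambda$, the point $\operatorname{Lex}(\lambda)\in Y$ that lexicographically minimizes $(\lambda^Ty,y_1,\dots,y_p)$ can be computed in polynomial time.

Successive minimization over $Y^+$ passes through a chain of faces and ends in a single point. That point is a vertex, so $\operatorname{Lex}(\lambda)\in Y_{SN1}$ for every weight, including boundary weights.

A constant $M$ of polynomial encoding length suffices for (2). Indeed, for $v\in Y_{SN1}$, the system
$$\lambda\geqq(1,\dots,1),\qquad \lambda^T(w-v)\ge1\quad\text{for all } w\in Y_{SN1}\setminus\{v\}$$
is feasible by (P1) and (1). A vertex $\lambda$ of its solution set is determined by $p$ of these constraints. By Cramer's rule, $\lambda^Tv<2^q$, where $q$ is a fixed polynomial in the input length. With $M=2^q$, we have $\lambda^T(Me_k)\ge M>\lambda^Tv$ for all $k$. Hence $v$ is the unique minimizer of $\lambda$ over $(Y\cup Y_M)^+$.

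**Proposition 4** (PKL, Section 5.3). *Under these assumptions, both algorithms can list $Y_{SN1}$ without repetition in incremental polynomial time. That is, after $r$ outputs, the time until the next output or termination is polynomial in $r$ and the input length.*

*Proof.* Solve every weighted sum problem by $\operatorname{Lex}$, and output each point of $Y$ when it enters $T$. Every output is then a new point of $Y_{SN1}$.

After $r$ outputs, $T$ has at most $r+p$ points, each of polynomial encoding length. Its positive facets can be found by trying the hyperplane through every affinely independent $p$-subset. This takes polynomial time and gives at most $(r+p)^p$ normals, each of polynomial encoding length. Within that many solver calls, the loop either adds a point or stops. This settles `Dummy_Dichotomy`, started from $\operatorname{Lex}(1,\dots,1)$, and the main loop of `Bd_Dichotomy`.

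To initialize `Bd_Dichotomy`, we enumerate subsets of objectives, as PKL suggest. Start with $T=\{\operatorname{Lex}(e_1),\dots,\operatorname{Lex}(e_p)\}$. For $I\subseteq\{1,\dots,p\}$, write $T_I$ and $Y_I$ for the projections onto the coordinates in $I$. Take the sets $I$ with $2\le|I|\le p-1$ in order of increasing size, and run `Loop`$(T_I)$ on the subproblem with outcome set $Y_I$. Weights are padded with zeros before calling $\operatorname{Lex}$, and added points are stored in $T$ with all $p$ coordinates.

We claim that $(T_I)^+=(Y_I)^+$ once $I$ has been treated. For singletons this holds from the start. For larger $I$, each boundary weight of the subproblem has its support in a proper subset of $I$ and is covered by induction, so Proposition 1 gives the claim.

For $|I|=p-1$, the claim shows that $T_I$ contains all vertices of $(Y_I)^+$. Since the points of $T$ are nondominated, $S_{\rm init}\subseteq T\subseteq Y_{SN1}$, and Proposition 2 applies. There are fewer than $2^p$ runs of `Loop` in total, and the preceding delay bound holds for each of them. The overall delay is therefore polynomial. ∎

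### 4.4 The weight set criterion

The proof is now complete. It did not use the criterion that PKL single out as their main tool. For completeness, we prove that criterion too, by a shortened form of their argument of mixing a facet normal with a positive weight.

**Proposition 5** (PKL, Proposition 6). *Let $S\subseteq Y_{SN}$ be finite with $\operatorname{conv}S$ full-dimensional, and let $y\in S$. Put*
$$N=\{\lambda\in\mathbb R^p:\lambda^Ty\le\lambda^Ts\text{ for all }s\in S\},\qquad W=\Big\{\lambda\in N:\sum_k\lambda_k=1\Big\}.$$
*If all vectors in $W$ are positive, then every facet of $\operatorname{conv}S$ through $y$ has a positive inner normal, i.e., is nondominated. If all vectors in $W$ are nonnegative, then every such facet has a nonnegative inner normal, i.e., is weakly nondominated.*

*Proof.* The convex cone $N$ contains no line, by full-dimensionality. It contains some $\mu>0$, because $y$ is supported. Let $\lambda\in N$ be the inner normal of a facet through $y$, and put $t=\max_k(-\lambda_k/\mu_k)$.

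If $\lambda$ is not positive, then $t\ge0$. The vector $\lambda+t\mu\in N$ is nonnegative and has a zero component. It is nonzero because $\lambda\neq0$ and $N$ contains no line. Scaling it gives a vector of $W$ that is not positive.

If $\lambda$ has a negative component, then $t>0$. For small $\varepsilon>0$, the vector $\lambda+(t-\varepsilon)\mu\in N$ has a negative component and a positive sum. Scaling it gives a vector of $W$ that is not nonnegative. ∎

## 5 Conclusion

The two dichotomic algorithms are correct for the same reason. Every facet inequality of $\operatorname{conv}T+\mathbb R^p_{\geqq}$ is valid for the outcome set, by the main loop if its normal is positive and by the initialization otherwise. Incremental polynomial time follows by counting $p$-subsets of the known points. Proposition 1 applies equally to any other initialization that covers the boundary weights.
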